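# Transfer Learning for Precision Matrices: A Geometric-Mean Barrier for Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a target precision matrix in dimension $d$ has $s$ entries in common with several source precision matrices, and that each matrix has few entries of its own. Zhao, Ma and Kolar showed that the common part costs $s\log d/N$ in squared Frobenius norm, where $N$ counts all samples. In applications, however, such estimates are judged by their likelihood on new target data. We prove that the $1/N$ rate does not carry over to this prediction loss, for any estimator. With $n_0$ target samples and individual components of size $M$, the minimax risk acquires the additional term
$$\min\Big\{\frac{s\log d}{\sqrt{Nn_0}},\ \frac{\sqrt M\,s\log d}{N},\ \frac{dM}{N}\Big\}.$$
In particular, changing about $N/n_0$ diagonal entries, and nothing else, can reduce the effective sample size from $N$ to $\sqrt{Nn_0}$. This holds even if the changes are known. The upper bound is attained by a graphical lasso applied to the target covariance or to source covariances transported to the target. When the parameters grow polynomially and the new term dominates, our bounds agree up to constants.

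## 1 Introduction

An estimated precision matrix defines a Gaussian model for future observations. Since the true matrix is unavailable in applications, competing estimates are usually compared through the likelihood that they assign to held-out data.

Transfer learning aims to improve such estimates when the target sample is small. Zhao, Ma and Kolar (2024), henceforth ZMK, assume that each study's precision matrix is the sum of a shared $s$-sparse component and an individual $h$-sparse component with $\ell_1$ norm at most $M_\Gamma$. Their estimator, Trans-Glasso, has squared Frobenius error of order at most
$$\frac{s\log d}{N}+\frac{M_\Gamma^2\,h\log d}{n_0},\tag{1}$$
and they prove a matching lower bound for bounded $M_\Gamma$. In (1), the differences between studies contribute only a term that does not involve $s$. The shared component is learned as if all $N$ samples came from the target.

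ZMK select sources, and compare methods on gene expression data, by held-out target likelihood. We ask whether a guarantee of the form (1) is possible for that criterion, under their assumptions. It is not. The differences between studies multiply the cost of the *shared* component by roughly
$$\chi=\min\Big\{\sqrt{N/n_0},\ \sqrt M,\ dM/s\Big\},\qquad M=\min\{h,M_\Gamma\}.\tag{2}$$

The reason is as follows. Consider a node with $m$ edges of size $N^{-1/2}$ to unknown neighbors. These edges cannot be located, and missing them costs $m/N$ in squared Frobenius norm. If the neighbors load on a common factor in the target, the missed edges add coherently and cost $m^2/N$ in prediction. The target sample cannot detect their sum when $m^2/N\le 1/n_0$. The sources cannot detect it if the factor has variance $m^{-2}$ there, and changing $m^2$ diagonal entries of the precision matrix is enough to arrange this.

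Our main result, Theorem 2, turns this mechanism into a minimax lower bound. Theorem 1 shows that no other mechanism is substantially worse.

### 1.1 Related Work

**Precision matrix estimation.** Rothman et al. (2008) and Cai, Liu and Zhou (2016) give single-study rates. For transfer learning, the closest work is ZMK, whose model we adopt. Li, Cai and Li (2023) obtain minimax Frobenius rates under a different similarity condition, with covariance eigenvalues bounded on both sides. Yang, Zhu and Ren (2026) give entrywise and Frobenius bounds under edge-specific similarity. We know of no earlier lower bound that separates prediction from Frobenius estimation in these models.

**Transfer learning and covariate shift.** Penalizing the distance to a pilot estimate is due to Bastani (2021) and Li, Cai and Li (2022). Our pilot is the multi-task estimator of ZMK, with weights as in He et al. (2024). Lei, Hu and Lee (2021) study target prediction in linear models under a change of design, and Pathak and Ma (2024) study sparse regression with an ill-conditioned source design. Rates that multiply powers of the two sample sizes also occur in nonparametric covariate shift (Zamolodtchikov, 2026; see also Xiang, Zhou and Yang, 2026).

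**Sparse linear functionals.** It is well known that the sum of $m$ undetectable coefficients is hard to estimate (Cai and Low, 2004; Collier, Comminges and Tsybakov, 2017; Cai and Guo, 2017). We borrow the second-moment argument of those papers and the rare-signal prior of Donoho and Johnstone (1994). The new part is a sparse graphical model in which the prediction loss contains many such functionals, all hidden from the sources by the same few changes.

### 1.2 Organization and Notation

Section 2 states the model, Section 3 the estimator, and Section 4 the results. Section 5 concludes. Proofs are in the appendices.

We write $|\cdot|_p$ for entrywise norms and $\|\cdot\|_2,\|\cdot\|_{\rm F},\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The standard basis vectors are $e_i$. The symbols $\lesssim$, $\asymp$, $c$ and $C$ involve constants that depend only on $M_\Omega$, $M_\Sigma$ and $\tau$ below. "With high probability" means with probability at least $1-C/N$. Throughout,
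$$\lambda=\sqrt{\log d/N},\qquad \lambda_0=\sqrt{\log d/n_0},\qquad \ell(\Omega;S)=\langle S,\Omega\rangle-\log\det\Omega .$$

## 2 Problem Setup

For $0\le k\le K$ we observe $n_k$ independent draws from $\mathcal N(0,\Sigma_k)$ in $\mathbb R^d$, independently across $k$. Study $0$ is the target. Let $\Omega_k=\Sigma_k^{-1}$ and $N=\sum_{k=0}^K n_k$. The first two assumptions are those of ZMK.

**Assumption 1.** For each $k$, $\Omega_k=\Omega^\star+\Gamma_k$, where the two symmetric summands have disjoint supports, $|\Omega^\star|_0\le s$, $|\Gamma_k|_0\le h$ and $|\Gamma_k|_1\le M_\Gamma$.

**Assumption 2.** For fixed constants $M_\Omega,M_\Sigma>1$, each $\Omega_k$ lies in the compact convex set
$$\mathcal C=\{\Omega\succ0:\ \|\Omega\|_2\le M_\Omega,\ |\Omega^{-1}|_\infty\le M_\Sigma\}.$$

Let $\mathcal G$ be the resulting parameter space. Assumption 2 bounds the variances but not $\|\Sigma_k\|_2$, so it permits factors that affect many variables.

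**Assumption 3.** We have $K,h,M_\Gamma\ge1$, $N/(K+1)\ge n_0$, $2d\le s\le d^2$, and $N\le d^\tau$ for a fixed $\tau$. For a sufficiently large constant $C_1$,
$$C_1h^2\le n_0\min\{1/\log d,\ s/N\}.\tag{3}$$

The optimality result of ZMK assumes $N/(K+1)\ge n_0$, $n_0\gg h^2\log d$, and $s\ge d\gtrsim N^\beta$ with $\beta>1$. These imply (3) for large $N$. As in their upper bound, we allow $M_\Gamma$ to grow.

The prediction loss and its minimax risk are
$$L(\Omega_0,\widehat\Omega)=\ell(\widehat\Omega;\Sigma_0)-\ell(\Omega_0;\Sigma_0),\qquad \mathfrak R=\inf_{\widehat\Omega\succ0}\ \sup_{\mathcal G}\ \mathbb E\,L(\Omega_0,\widehat\Omega).$$
Thus $L$ is twice the Kullback–Leibler divergence from the target law to the fitted law. The expected excess of the validation criterion in Section 4.3 of ZMK is $L/(2d)$.

Let $\Psi_k=\Omega_k-\Omega_0$. Every nonzero entry of $\Gamma_k$ is an entry of $\Omega_k$, so $|\Psi_k|_0\le2h$ and $|\Psi_k|_1\lesssim M$.

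## 3 The Estimator

Let $S_0$ be the target sample covariance, and let $n=\lfloor n_0/12\rfloor$. Cut each source sample into batches of $3n$ observations and discard the remainder. The sources hold at least $N/2$ observations, and at most $3nK\le N/4$ are discarded. Hence the number $J$ of batches satisfies $Jn\asymp N$.

Split batch $b$ into thirds, with sample covariances $S_b,S_b',S_b''$. We write $\Sigma_b,\Omega_b,\Gamma_b,\Psi_b$ for the parameters of the source that produced it.

### 3.1 Initialization via a Multi-Task Fit

The pilot $\check\Omega$ is the first component of a minimizer of
$$\frac1J\sum_{b=1}^J\ell(\Omega+G_b;S_b)+\lambda_{\rm M}\Big(|\Omega|_1+\frac8{\sqrt J}\sum_{b=1}^J|G_b|_1\Big)\tag{4}$$
over symmetric $\Omega,G_1,\dots,G_J$ with all $\Omega+G_b\in\mathcal C$. We take $\lambda_{\rm M}=C\lambda$ with $C$ large.

### 3.2 Covariance Transport via Small Corrections

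Put $Q_b=\Psi_b+\Psi_b\Sigma_0\Psi_b$. Expanding $\Omega_b=\Omega_0+\Psi_b$ gives $\Omega_b\Sigma_0\Omega_b=\Omega_b+Q_b$, that is,
$$\Sigma_0=\Sigma_b+\Sigma_bQ_b\Sigma_b.\tag{5}$$
The matrix $Q_b$ is supported on a principal block of size at most $2h$. The target sample is needed only to learn this block.

For an index set $A$, a subscript $A$ denotes the principal submatrix. Let $(\widehat T_b,\widehat Q_b)$ minimize
$$\max_{A\supseteq T',\ |A|\le4h}\ \big\|S_{0,A}^{-1/2}\,(S_b+S_bQ'S_b-S_0)_A\,S_{0,A}^{-1/2}\big\|_{\rm F}\tag{6}$$
over sets $T'$ with $|T'|\le2h$ and symmetric $Q'$ supported on $T'\times T'$. The transported covariance is
$$S_{\rm tr}=\frac1J\sum_{b=1}^J\big(S_b'+S_b'\widehat Q_bS_b''\big).$$

### 3.3 Refinement via a Centered Graphical Lasso

With $\widetilde S$ equal to $S_0$ or $S_{\rm tr}$, the final estimator is
$$\widehat\Omega=\arg\min_{\Omega\in\mathcal C}\ \big\{\ell(\Omega;\widetilde S)+\lambda_{\rm R}|\Omega-\check\Omega|_1\big\}.\tag{7}$$

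## 4 Theoretical Analysis

Assumptions 1–3 are in force from now on. We analyze the steps in order and then turn to the lower bound.

### 4.1 Analysis of the Initialization and Transport

The pilot is accurate in $\ell_1$ norm outside a small set of entries.

**Lemma 1.** There is a set $\mathcal A$ of at most $9h$ entries such that, with high probability,
$$\sum_{\alpha\notin\mathcal A}|(\check\Omega-\Omega_0)_\alpha|\lesssim s\lambda .$$

The error from estimating $Q_b$ is small relative to the target covariance.

**Lemma 2.** With high probability, for all $b$,
$$\big\|\Omega_0^{1/2}\Sigma_b(\widehat Q_b-Q_b)\Sigma_b\Omega_0^{1/2}\big\|_{\rm F}\lesssim h\lambda_0 .$$

The proofs are in Appendices B and C.

### 4.2 Analysis of the Final Estimator

**Theorem 1.** For a sufficiently large constant $C$, the estimator (7) satisfies the following bounds uniformly over $\mathcal G$.

(a) If $\widetilde S=S_0$ and $\lambda_{\rm R}=C\lambda_0$, then $\mathbb EL\lesssim s\log d/\sqrt{Nn_0}$.

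(b) If $\widetilde S=S_{\rm tr}$ and $\lambda_{\rm R}=C\sqrt M\lambda$, then $\mathbb EL\lesssim\sqrt M\,s\log d/N$.

(c) If $\widetilde S=S_{\rm tr}$ and $\lambda_{\rm R}=C\lambda$, then $\mathbb EL\lesssim(s\log d+dM)/N$.

Consequently $\mathfrak R\lesssim\varphi$, where
$$\varphi=\frac{s\log d}{N}+\min\Big\{\frac{s\log d}{\sqrt{Nn_0}},\ \frac{\sqrt M\,s\log d}{N},\ \frac{dM}{N}\Big\}.$$

See Appendix D for the proof. Case (a) requires only two convex programs. Cases (b) and (c) use the search over subsets in (6). With a larger target sample, the linear program of Zhao, Cai and Li (2014) can replace that search.

**Proposition 1.** Suppose that (3) holds with $h^2M^6$ in place of $h^2$. Let $\widehat\Psi_b$ minimize $|\Psi'|_1$ over symmetric $\Psi'$ with $|S_0\Psi'S_b-S_0+S_b|_\infty\le CM\lambda_0$, for $C$ large. Then Theorem 1 holds with $\widehat Q_b=\widehat\Psi_b+\widehat\Psi_bS_0\widehat\Psi_b$.

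### 4.3 Minimax Lower Bound and Optimality

Recall $\chi$ from (2), and put $q=dM/(\chi s)\ge1$.

**Theorem 2.** Suppose that $\chi\ge C_2\log d$ for a sufficiently large constant $C_2$. Every estimator $\widehat f$ of the target density, Gaussian or not, satisfies
$$\sup_{\mathcal G}\ \mathbb E\,{\rm KL}\big(\mathcal N(0,\Sigma_0)\,\|\,\widehat f\,\big)\ \gtrsim\ \frac{\chi s}{N}\,\log\big(1+\min\{\chi,q\}\big).$$
The bound holds on a subfamily in which $\Omega_1=\dots=\Omega_K$ and $\Omega_1-\Omega_0$ is a known diagonal matrix.

In this subfamily all studies have the same graph and the same off-diagonal entries. Better estimates of the differential networks, or of the informative sources, therefore cannot remove the factor $\chi$. The proof is in Appendix F.

**Corollary 1.** If $\chi\ge C_2\log d$, then $\varphi/\log d\lesssim\mathfrak R\lesssim\varphi$. Moreover, $\mathfrak R\asymp\varphi$ if $q$ is bounded or if $\min\{\chi,q\}\ge d^\epsilon$ for a fixed $\epsilon>0$. The constants then also depend on that bound or on $\epsilon$.

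*Proof.* We have $\varphi\lesssim(\chi s/N)\min\{\log d,q\}$. Compare this with Theorem 2. ∎

If all parameters scale as powers of $d$ and $\chi\to\infty$, one of the two conditions always holds. When $\chi<C_2\log d$, the bound $\varphi$ is within a logarithm of the Frobenius rate $s\log d/N$. By Lemma 3(iii), $\mathfrak R$ is never of smaller order than the minimax squared Frobenius risk.

**Example.** Let $K=1$, $h=M_\Gamma=t^2$, $n_0=t^5$, $N=t^7$, $d=t^8$ and $s=3d$, with $t\to\infty$. By (1), Trans-Glasso has squared Frobenius error $O(s\log d/N)$. By Corollary 1,
$$\mathfrak R\asymp\frac{s\log d}{\sqrt{Nn_0}},$$
which is larger by the factor $t$.

The gap needs both a growing $M_\Gamma$ and a growing $\|\Sigma_0\|_2$. For bounded $M_\Gamma$, Theorem 1(b) gives the rate $s\log d/N$. Among matrices with eigenvalues bounded on both sides, $L$ is equivalent to the squared Frobenius distance.

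## 5 Conclusion

Sharing most entries of a precision matrix helps less for prediction than for estimation. For graphs of bounded average degree, the effective sample size for prediction is $\max\{N/\sqrt M,\sqrt{Nn_0}\}$, up to at most a logarithm.

We leave open the exact logarithmic factors when $\chi$ or $q$ grows subpolynomially, and the rate when (3) fails. We also do not know whether Trans-Glasso itself attains $\varphi$.

## References

- Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. *Management Science* 67.
- Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.
- Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.* 44.
- Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32.
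- Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.
- Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99.
- He, Z., Sun, Y., Liu, J. and Li, R. (2024). TransFusion: covariate-shift robust transfer learning for high-dimensional regression. *AISTATS*.
- Lei, Q., Hu, W. and Lee, J. D. (2021). Near-optimal linear regression under distribution shift. *ICML*.
- Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84.
- Li, S., Cai, T. T. and Li, H. (2023). Transfer learning in large-scale Gaussian graphical models with false discovery rate control. *J. Amer. Statist. Assoc.* 118.
- Pathak, R. and Ma, C. (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.
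- Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Stat.* 2.
- Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
- Xiang, P., Zhou, L. and Yang, Y. (2026). Synergistic learning in domain adaptation with a known link: a minimax understanding. arXiv:2610.15576.
- Yang, L., Zhu, G. and Ren, M. (2026). Beyond overall similarity: element-wise local transfer learning for high-dimensional Gaussian graphical models. arXiv:2612.40557.
- Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.
- Zhao, B., Ma, C. and Kolar, M. (2024). Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624.
- Zhao, S. D., Cai, T. T. and Li, H. (2014). Direct estimation of differential networks. *Biometrika* 101.

## Appendix A. Preliminary Lemmas

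**Lemma 3.** Let $\Omega\in\mathcal C$, $\Sigma=\Omega^{-1}$, $\Omega'\succ0$, $\delta=\Omega'-\Omega$ and $L=L(\Omega,\Omega')$.

(i) $\|\Sigma^{1/2}\delta\Sigma^{1/2}\|_{\rm F}\le\sqrt{2L}+2L$.

(ii) If $\Omega'\in\mathcal C$, then $\|\delta\|_{\rm F}^2\lesssim\|\Sigma^{1/2}\delta\|_{\rm F}^2\lesssim L\lesssim d$.

(iii) The Frobenius projection $\Omega''$ of $\Omega'$ onto $\mathcal C$ satisfies $\|\Omega''-\Omega\|_{\rm F}^2\lesssim L$.

*Proof.* Let $x_i>-1$ be the eigenvalues of $D=\Sigma^{1/2}\delta\Sigma^{1/2}$. Then
$$L=\sum_i\{x_i-\log(1+x_i)\}\ge\sum_i\frac{x_i^2}{2\max\{1,1+x_i\}}.$$
Hence $\|D\|_{\rm F}^2\le2L(1+\|D\|_{\rm F})$, which gives (i).

For (ii), the same inequality gives
$$2L\ge{\rm tr}\{D(2I+D)^{-1}D\}={\rm tr}\{\Sigma\delta(\Omega+\Omega')^{-1}\delta\}\ge\|\Sigma^{1/2}\delta\|_{\rm F}^2/(2M_\Omega).$$
Also $\Sigma\succeq I/M_\Omega$. Hadamard's inequality gives $L\le dM_\Omega M_\Sigma+d\log(M_\Omega M_\Sigma)$.

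For (iii), split $D=D_1+D_2$ according to whether $x_i\le1$. Then $\|D_1\|_{\rm F}^2\le4L$ and $\|D_2\|_*\le4L$. The matrix $G=\Omega''-\Omega$ has $\|G\|_2\le M_\Omega$. By the projection property,
$$\|G\|_{\rm F}^2\le\langle G,\delta\rangle=\langle\Omega^{1/2}G\Omega^{1/2},D\rangle\lesssim\|G\|_{\rm F}\sqrt L+L.\qquad∎$$

**Lemma 4.** Fix a batch, drop its index, and put $P=\Omega^{1/2}\Sigma_0^{1/2}$. Then $\Sigma^{1/2}Q\Sigma^{1/2}=PP^\top-I$, and
$$\|PP^\top-I\|_*+\|P^\top-P^{-1}\|_{\rm F}^2+\|P\|_2^2+\|P^{-1}\|_2^2\lesssim M.$$

*Proof.* The identity follows from (5). The matrix $PP^\top-I$ has the same eigenvalues as $P^\top P-I=\Sigma_0^{1/2}\Psi\Sigma_0^{1/2}$, whose nuclear norm is at most $M_\Sigma|\Psi|_1$. Next, $P^\top-P^{-1}=\Sigma_0^{1/2}\Psi\Sigma^{1/2}$ has squared Frobenius norm
$$\langle\Psi,\Sigma_0\Psi\Sigma\rangle=\langle\Psi,\Sigma_0-\Sigma\rangle\le2M_\Sigma|\Psi|_1.$$
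The last two bounds follow from the first two. ∎

**Lemma 5.** Let $x_1,\dots,x_\nu$ be independent centered Gaussian vectors, with $\nu\ge n$. Let $u_i,v_i$ be fixed vectors with ${\rm Var}(u_i^\top x_i)\le a_1^2$ and ${\rm Var}(v_i^\top x_i)\le a_2^2$. With probability at least $1-2d^{-2\tau-2}$,
$$\Big|\frac1\nu\sum_iu_i^\top(x_ix_i^\top-\mathbb Ex_ix_i^\top)v_i\Big|\lesssim a_1a_2\sqrt{\frac{\log d}{\nu}}.$$

*Proof.* The summands are centered and have sub-exponential norm $O(a_1a_2)$. Apply Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1), using $\nu\gtrsim\log d$. ∎

We apply Lemma 5 at most $O(Jd^2)$ times, so all its conclusions hold together with high probability.

One consequence is used twice. Let $E$ be the error of a sample covariance from one third of a batch with precision matrix $\Omega$. Let $G$ be a fixed symmetric matrix and put $w_i=\Omega^{1/2}Ee_i$. By Lemma 5, each coordinate of $w_i$ in an eigenbasis of $G$ is $O(\lambda_0)$. Therefore, for all $i$,
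$$|w_i^\top Gw_i|\lesssim\|G\|_*\lambda_0^2,\qquad\|Gw_i\|_2\lesssim\|G\|_{\rm F}\lambda_0.\tag{8}$$

## Appendix B. Proof of Lemma 1

For an entry $\alpha$, let $I_\alpha=\{b:\Gamma_{b,\alpha}\ne0\}$. Call $\alpha$ *heavy* if $|I_\alpha|>J/8$. There are at most $8h$ heavy entries, and none belongs to $\mathcal S={\rm supp}\,\Omega^\star$. Let $\mathcal A$ consist of the heavy entries and ${\rm supp}\,\Gamma_0$.

Define $\Omega^\circ$ to equal $\check\Omega$ on heavy entries and $\Omega^\star$ elsewhere, and put $G_b^\circ=\Omega_b-\Omega^\circ$. This is a feasible point of (4). For heavy entries, reset $I_\alpha=\{1,\dots,J\}$. Then $G^\circ_{b,\alpha}=0$ for $b\notin I_\alpha$, and $\sum_\alpha|I_\alpha|\le9Jh\lesssim s$ by (3).

Let $(u,\gamma_1,\dots,\gamma_J)$ be the minimizer of (4) minus this feasible point. Set
$$\Phi_\alpha=|u_\alpha|+\frac8{\sqrt J}\sum_b|\gamma_{b,\alpha}|,\qquad\omega_\alpha^2=\frac1J\sum_b(u_\alpha+\gamma_{b,\alpha})^2,$$
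and let $\Phi=\sum_\alpha\Phi_\alpha$ and $\omega^2=\sum_\alpha\omega_\alpha^2$.

By Lemma 5, with high probability, $|J^{-1}\sum_b(S_b-\Sigma_b)|_\infty\le\lambda_{\rm M}/2$ and $\max_b|S_b-\Sigma_b|_\infty\le\sqrt J\lambda_{\rm M}/2$. The noise term $J^{-1}\sum_b\langle S_b-\Sigma_b,u+\gamma_b\rangle$ is then at most $\lambda_{\rm M}\Phi/2$ in absolute value. Optimality and Lemma 3(ii) give
$$c\,\omega^2+\frac{\lambda_{\rm M}}2\Phi\le2\lambda_{\rm M}\sum_\alpha\Big[|u_\alpha|\mathbf 1\{\alpha\in\mathcal S\}+\frac8{\sqrt J}\sum_{b\in I_\alpha}|\gamma_{b,\alpha}|\Big].\tag{9}$$

Averaging the triangle inequality over $b$ yields $|u_\alpha|\le\omega_\alpha+\Phi_\alpha/(8\sqrt J)$. If $\alpha\in\mathcal S$, then $I_\alpha$ is empty and the bracket in (9) is at most $\omega_\alpha+\Phi_\alpha/8$. Otherwise the bracket is at most
$$8\sqrt{|I_\alpha|}\,\omega_\alpha+\frac{8|I_\alpha|}{\sqrt J}|u_\alpha|\le16\sqrt{|I_\alpha|}\,\omega_\alpha+\frac{\Phi_\alpha}8,$$
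because either $u_\alpha=0$ or $|I_\alpha|\le J/8$.

By Cauchy–Schwarz, (9) becomes $c\,\omega^2+\lambda_{\rm M}\Phi/4\le C\lambda_{\rm M}\sqrt s\,\omega$. Hence $\Phi\lesssim s\lambda$. Outside $\mathcal A$ we have $u=\check\Omega-\Omega_0$, which proves the lemma. ∎

## Appendix C. Proof of Lemma 2

Drop the batch index and put $E=S-\Sigma$. Let $T$ index the nonzero rows of $\Psi$, so $|T|\le2h$. Work on the event that $|E|_\infty+|S_0-\Sigma_0|_\infty\lesssim\lambda_0$ and $\max_i|(EQE)_{ii}|\lesssim M\lambda_0^2$. By Lemma 4, Lemma 5 and (8), this holds for all batches with high probability.

Take any $A\supseteq T$ with $|A|\le4h$, and put $V=\Sigma_{0,A}$. For a matrix $X$ indexed by $A$, write $\|X\|_V=\|V^{-1/2}XV^{-1/2}\|_{\rm F}$. Since $V\succeq I/M_\Omega$,
$$\|E_A\|_V+\|S_{0,A}-V\|_V\lesssim h\lambda_0.\tag{10}$$
By (3), this is small. The norm in (6) is therefore within a factor $2$ of $\|\cdot\|_V$.

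By (5), $Q_A=\Sigma_A^{-1}V\Sigma_A^{-1}-\Sigma_A^{-1}$. Define $H=V^{-1/2}E_A\Sigma_A^{-1}V^{1/2}$. Then
$$\|H\|_{\rm F}^2\le M_\Omega\,{\rm tr}\{E_A(\Sigma_A^{-1}+Q_A)E_A\}\lesssim(h^2+hM)\lambda_0^2\lesssim h^2\lambda_0^2 .$$
In particular $\|H\|_2\le1/2$. Using $V^{-1/2}S_A=(I+H)V^{-1/2}\Sigma_A$, we compute
$$V^{-1/2}(S_A+S_AQ_AS_A)V^{-1/2}=(I+H)(I+H)^\top-(I+H)V^{-1/2}E_AV^{-1/2}.$$
Together with (10), this shows that the criterion (6) at $(T,Q)$ is $O(h\lambda_0)$. The same is then true at the minimizer.

Now take $A=T\cup\widehat T$ and $X=(\widehat Q-Q)_A$. The triangle inequality gives $\|S_AXS_A\|_V\lesssim h\lambda_0$. Removing the two factors $I+H$ gives $\|\Sigma_AX\Sigma_A\|_V\lesssim h\lambda_0$.

Finally, the columns of (5) indexed by $A$ read $(\Sigma_0)_{\cdot A}=\Sigma_{\cdot A}\Sigma_A^{-1}V$. Hence $(\Sigma\Omega_0\Sigma)_A=\Sigma_AV^{-1}\Sigma_A$, and
$$\|\Omega_0^{1/2}\Sigma(\widehat Q-Q)\Sigma\Omega_0^{1/2}\|_{\rm F}=\|\Sigma_AX\Sigma_A\|_V.\qquad∎$$

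## Appendix D. Proof of Theorem 1

### D.1 Useful lemmas

**Lemma 6.** Suppose that $\widetilde S-\Sigma_0$ has the same symmetric part as $E+F+R$, where $|E|_\infty\le\lambda_{\rm R}$ and $\varepsilon=\|\Omega_0^{1/2}R\,\Omega_0^{1/2}\|_{\rm F}\le1/4$. On the event of Lemma 1,
$$L(\Omega_0,\widehat\Omega)\lesssim s\lambda\lambda_{\rm R}+h\lambda_{\rm R}^2+\|\Omega_0^{1/2}F\|_{\rm F}^2+\varepsilon^2.$$

*Proof.* Put $\delta=\widehat\Omega-\Omega_0$ and $W=\check\Omega-\Omega_0$. Optimality in (7) gives
$$L\le\lambda_{\rm R}\big(|\delta|_1+|W|_1-|\delta-W|_1\big)+|\langle F,\delta\rangle|+|\langle R,\delta\rangle|.$$
Entry $\alpha$ contributes at most $2\min\{|\delta_\alpha|,|W_\alpha|\}$ to the parenthesis. Use the first option on $\mathcal A$ and the second elsewhere. With Lemma 3(i) and (ii), we obtain
$$L\le Cs\lambda\lambda_{\rm R}+C\big(\sqrt h\lambda_{\rm R}+\|\Omega_0^{1/2}F\|_{\rm F}\big)\sqrt L+\varepsilon\big(\sqrt{2L}+2L\big).$$
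Since $2\varepsilon\le1/2$, the claim follows. ∎

Put $E_b'=S_b'-\Sigma_b$ and $E_b''=S_b''-\Sigma_b$. By (5), $S_{\rm tr}-\Sigma_0$ has the same symmetric part as $\bar E+\bar F+\bar R$, where
$$\bar E=\frac1J\sum_b(E_b'+E_b'\widehat Q_bE_b''),\qquad\bar F=\frac1J\sum_b\Sigma_b\widehat Q_b(E_b'+E_b''),\qquad\bar R=\frac1J\sum_b\Sigma_b(\widehat Q_b-Q_b)\Sigma_b .$$

**Lemma 7.** Condition on $S_0,S_1,\dots,S_J$, and suppose that the norms in Lemma 2 are at most $1$. Then $\mathbb E\|\Omega_0^{1/2}\bar F\|_{\rm F}^2\lesssim dM/N$. With high probability, $|\bar E|_\infty\lesssim\lambda$ and $|\bar F|_\infty\lesssim\sqrt M\lambda$.

*Proof.* Fix a batch and drop its index. Let $Z=\Omega_0^{1/2}\Sigma(\widehat Q-Q)\Sigma\Omega_0^{1/2}$, so $\|Z\|_{\rm F}\le1$. Put $G=\Sigma^{1/2}\widehat Q\Sigma^{1/2}$. Then
$$G=P(I+Z)P^\top-I,\qquad G\Sigma^{1/2}=P(I+Z)\Sigma_0^{1/2}-\Sigma^{1/2},\qquad P^{-1}G=P^\top-P^{-1}+ZP^\top.$$
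Lemma 4 gives, respectively,
$$\|G\|_{\rm F}\lesssim M,\qquad\max_i\|\Sigma^{1/2}\widehat Q\Sigma e_i\|_2\lesssim\sqrt M,\qquad\|\Omega_0^{1/2}\Sigma\widehat Q\Sigma^{1/2}\|_{\rm F}\lesssim\sqrt M.\tag{11}$$

The second bound in (11) and Lemma 5 give $|\bar F|_\infty\lesssim\sqrt M\lambda$.

The first bound and (8) give $\|\Sigma_b^{1/2}\widehat Q_bE_b'e_i\|_2\lesssim M\lambda_0\lesssim1$ for all $b$ and $i$. Conditionally on the $E_b'$, Lemma 5 then gives $|J^{-1}\sum_bE_b'\widehat Q_bE_b''|_\infty\lesssim\lambda$. It also gives $|J^{-1}\sum_bE'_b|_\infty\lesssim\lambda$.

For a fixed matrix $X$ and $x\sim\mathcal N(0,\Sigma)$,
$$\mathbb E\|XE'\|_{\rm F}^2\le\frac1n\mathbb E\|Xx\|_2^2\|x\|_2^2\le\frac3n\|X\Sigma^{1/2}\|_{\rm F}^2\,{\rm tr}\,\Sigma.$$
The summands of $\bar F$ are independent and centered. The third bound in (11) therefore gives $\mathbb E\|\Omega_0^{1/2}\bar F\|_{\rm F}^2\lesssim dM/(Jn)$. ∎

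### D.2 Remaining proof

Apply Lemma 6 with the following choices of $(E,F,R)$:

- in case (a), $(S_0-\Sigma_0,0,0)$;
- in case (b), $(\bar E+\bar F,0,\bar R)$;
- in case (c), $(\bar E,\bar F,\bar R)$.

Lemmas 2, 5 and 7 verify its hypotheses with high probability, with $\varepsilon\lesssim h\lambda_0$. In each case, (3) gives $h\lambda_{\rm R}^2+\varepsilon^2\lesssim h^2\lambda_0^2\lesssim s\lambda^2$. By Lemma 3(ii), the exceptional events contribute $O(d/N)$ to the expected loss. Taking expectations proves the three bounds. ∎

## Appendix E. Proof of Proposition 1

Drop the batch index. With high probability, $|S_0\Psi'S-\Sigma_0\Psi'\Sigma|_\infty\lesssim|\Psi'|_1\lambda_0$ for all $\Psi'$. Since $\Sigma_0\Psi\Sigma=\Sigma_0-\Sigma$, the true $\Psi$ is feasible, so $|\widehat\Psi|_1\le|\Psi|_1$.

It follows that $\psi=\widehat\Psi-\Psi$ satisfies $|\Sigma_0\psi\Sigma|_\infty\lesssim M\lambda_0$ and $|\psi|_1\le2\sqrt{2h}\|\psi\|_{\rm F}$. Thus
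$$|\psi|_1^2\lesssim h\langle\psi,\Sigma_0\psi\Sigma\rangle\lesssim hM\lambda_0|\psi|_1 .$$
Using $|XYZ|_1\le|X|_1|Y|_\infty|Z|_1$, we get $|\widehat Q-Q|_1\lesssim hM^2\lambda_0$.

By Lemma 4, $\|\Omega_0^{1/2}\Sigma e_i\|_2^2=\|P^{-1}\Sigma^{1/2}e_i\|_2^2\lesssim M$. Hence Lemma 2 holds with the bound $hM^3\lambda_0$. Under the strengthened form of (3), this is small and its square is $O(s\lambda^2)$. Appendix D uses nothing else about $\widehat Q$. ∎

## Appendix F. Proof of Theorem 2

### F.1 Construction

Fix $\eta\in(0,1/2]$ with $(1+\eta)^3\le\min\{M_\Omega,M_\Sigma\}$. The constants $C_1$ and $C_2$ are taken large in terms of $\eta$ and $M_\Omega$. Define
$$m=\Big\lfloor\frac{\chi}{\sqrt{M_\Omega}}\Big\rfloor,\qquad r=\Big\lfloor\frac{M}{M_\Omega m^2}\Big\rfloor,\qquad g=m^3,\qquad U=\Big\lfloor\frac{s}{32r^2g^2}\Big\rfloor,$$
$$p=\frac{s}{32M_\Omega\,drm},\qquad\rho^2=\frac{\eta}{26N}\log\min\{m,1/p\},\qquad\mu=m\rho .$$
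Then $r\ge1$, $M/(2M_\Omega)\le rm^2\le M/M_\Omega$ and $m^2\le N/n_0$. By (3), $M\le h\le d$. Consequently
$$16q\le\frac1p\le16d,\qquad r^2g^2\le\frac{h^2N}{n_0}\le\frac s{C_1},\qquad r\mu^2\le r^2g^2\rho^2\le\frac1{C_1}.\tag{12}$$
In particular $U\ge1$ and $U\ge s/(64r^2g^2)$. We divide the coordinates into covariates and responses.

**Covariates.** Take a balanced binary tree on $\{0,1,\dots,U\}$ with root $0$, and write $u^-$ for the parent of $u$. Attach a vector $z_u\in\mathbb R^g$ to each vertex, and let $\bar z_u$ be its average coordinate. Define two precision matrices by their quadratic forms:
$$z^\top\Theta_0z=\sum_{u\ge0}\|z_u-\bar z_u\mathbf 1\|_2^2+\frac g{12}\sum_{u\ge1}(\bar z_u-\bar z_{u^-})^2+\frac{\bar z_0^2}\eta,$$
$$z^\top\Theta_1z=z^\top\Theta_0z+\eta\sum_{a=1}^{m^2}z_{0,a}^2 .$$
The covariates are $r$ independent copies of this tree. Each copy has precision $\Theta_0$ in the target and $\Theta_1$ in every source. The number of covariates is $(U+1)rg\le s/(16rg)\le d/2$, because $rg\gtrsim M$ and $s/M\le d/\chi$.

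**Responses.** Assign $\lfloor d/(2U)\rfloor$ responses to each vertex $u\ge1$. Their total number $d'$ lies in $[d/4,d/2]$. A response $j$ assigned to $u$ follows, in every study,
$$y_j=\sum_{l=1}^r\beta_{jl}^\top z_u^{(l)}+\epsilon_j .$$
Here $z_u^{(l)}$ belongs to the $l$-th tree, and the $\epsilon_j$ are independent standard normals. Write this as $y=Bz+\epsilon$, with $j$-th row $\beta_j$. Any remaining coordinates are independent standard normals.

**Prior.** The vectors $\beta_{jl}\in\mathbb R^g$ are independent. Draw $\xi_{jl}\sim{\rm Bernoulli}(p)$, and set $\beta_{jl}=0$ if $\xi_{jl}=0$. Partition $\{1,\dots,g\}$ into $m$ fixed lists of length $m^2$. If $\xi_{jl}=1$, choose one position uniformly from each list, and let $\beta_{jl}$ equal $\rho$ at those positions and zero elsewhere. Thus $\mathbf 1^\top\beta_{jl}=\mu\xi_{jl}$.

### F.2 Useful lemmas

**Lemma 8.** For $u\ge1$, the vector $z_u$ has covariance $I-\mathbf 1\mathbf 1^\top/g+v\mathbf 1\mathbf 1^\top$. Here $v\le2\eta$ in every study, and $v\le3/(\eta m^2)$ in the sources. Moreover $\Theta_0^{-1}\succeq\eta\mathbf 1\mathbf 1^\top$ and $\Theta_0\preceq\Theta_1\preceq(1+\eta)I$.

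*Proof.* Under both laws, the root vector $z_0$, the increments $\bar z_u-\bar z_{u^-}$ and the residuals $z_u-\bar z_u\mathbf 1$, for $u\ge1$, are independent. Each increment has variance $12/g$, and each residual has covariance $I-\mathbf 1\mathbf 1^\top/g$. The depth of the tree is at most $2\log d$. This gives the stated form with
$$v={\rm Var}(\bar z_u)\le{\rm Var}(\bar z_0)+24\log d/m^3\le{\rm Var}(\bar z_0)+m^{-2}.$$

In the target, $\bar z_0$ has variance $\eta$ and is independent of $z-\bar z_0\mathbf 1$. Hence $v\le2\eta$ and $\Theta_0^{-1}\succeq\eta\mathbf 1\mathbf 1^\top$. Source variances are no larger, since $\Theta_1\succeq\Theta_0$.

For the sharper source bound, note that every $z$ satisfies
$$\bar z_0^2\le\frac2{m^2}\sum_{a=1}^{m^2}\big\{z_{0,a}^2+(z_{0,a}-\bar z_0)^2\big\}\le\frac2{\eta m^2}\,z^\top\Theta_1z .$$
Since $w^\top\Theta_1^{-1}w=\sup_z(w^\top z)^2/z^\top\Theta_1z$ for every $w$, we get ${\rm Var}(\bar z_0)\le2/(\eta m^2)$.

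Finally, the tree has maximum degree $3$. The last two terms of $z^\top\Theta_0z$ are therefore at most $(g/2+1/\eta)\sum_u\bar z_u^2\le g\sum_u\bar z_u^2$. Hence $\Theta_0\preceq I$ and $\Theta_1\preceq(1+\eta)I$. ∎

**Lemma 9.** With prior probability at least $1-p/16$, the parameters belong to $\mathcal G$.

*Proof.* At a given vertex, the number of pairs $(j,l)$ with $\xi_{jl}=1$ is binomial with mean at most $prd/(2U)\le r^2g^2/m$. By Chernoff's bound, all these counts are at most $2r^2g^2/m$, except with probability $d\,e^{-m^5/3}\le p/16$. Assume that they are.

The joint precision matrix of $(z,y)$ is
$$\begin{pmatrix}I_r\otimes\Theta+B^\top B&-B^\top\\-B&I\end{pmatrix},$$
with $\Theta=\Theta_0$ in the target and $\Theta=\Theta_1$ in the sources.

The matrix $B$ is block diagonal across vertices. By (12), $\|B\|_2^2\le2r^2g^2\rho^2\le\eta^2$. The precision matrix thus has norm at most $(1+\|B\|_2)^2(1+\eta)\le M_\Omega$. Covariates have variance at most $1+2\eta$, and responses have variance at most $1+2r\mu^2$. Both are at most $M_\Sigma$, so Assumption 2 holds.

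The upper left block links only covariates at equal or adjacent vertices. It has at most $4Ur^2g^2\le s/8$ nonzero entries. The two off-diagonal blocks together have at most $4Ur^2g^2\le s/8$. The rest of the diagonal has at most $d\le s/2$.

The studies differ in exactly $rm^2\le h$ diagonal positions. Put those entries in $\Gamma_k$ and all others in $\Omega^\star$. Then $|\Gamma_k|_1\le M_\Omega rm^2\le M_\Gamma$, so Assumption 1 holds. ∎

**Lemma 10.** Let $\widehat\xi_{jl}$ be any function of the data and of all coefficient vectors other than $\beta_{jl}$. Under the prior, $\mathbb P(\widehat\xi_{jl}\ne\xi_{jl})\ge p/8$.

*Proof.* Condition on the other coefficient vectors. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of all $N$ observations given $\xi_{jl}=0$ and $\xi_{jl}=1$. Let $\zeta_i$ be the block $z_u^{(l)}$ in observation $i$, where $u$ is the vertex of response $j$. Integrating out the response noise gives
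$$\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2=\mathbb E_{\beta,\beta'}\prod_{i=1}^N\mathbb E\exp\{(\beta^\top\zeta_i)(\beta'^\top\zeta_i)\}.\tag{13}$$
Here $\beta,\beta'$ are independent draws from the prior given $\xi_{jl}=1$. Their supports overlap in $X\sim{\rm Binomial}(m,m^{-2})$ positions.

Let $v_i$ be the value of $v$ in Lemma 8 for observation $i$. The variables $\beta^\top\zeta_i$ and $\beta'^\top\zeta_i$ have a common variance $\sigma^2$ and a covariance $\kappa$ with
$$\sigma^2\le m\rho^2+v_i\mu^2\le1/8,\qquad\kappa\le\rho^2X+v_i\mu^2\le1/8 .$$
Also $\sigma^4\le\rho^2+v_i\mu^2\le1/8$, since $\mu^2$ is small. We use $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. The $i$-th factor in (13) equals
$$\{(1-\kappa)^2-\sigma^4\}^{-1/2}\le\exp\{2\rho^2X+\rho^2+3v_i\mu^2\}.$$

By Lemma 8 and $n_0\le N/m^2$,
$$\sum_iv_i\le n_0+\frac{3N}{\eta m^2}\le\frac{4N}{\eta m^2}.$$
Therefore (13) is at most
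$$e^{13N\rho^2/\eta}\big(1+m^{-2}e^{2N\rho^2}\big)^m\le p^{-1/2}\,e\le1/p,$$
by the choice of $\rho$ and because $1/p\ge16$.

Cauchy–Schwarz now gives $\mathbb P_1(\widehat\xi_{jl}=1)^2\le\mathbb P_0(\widehat\xi_{jl}=1)/p$. So either $\mathbb P_1(\widehat\xi_{jl}\ne1)\ge1/2$ or $\mathbb P_0(\widehat\xi_{jl}=1)\ge p/4$. In both cases the error probability is at least $p/8$. ∎

### F.3 Remaining proof

We convert $\widehat f$ into estimates of the $\xi_{jl}$, one response at a time. Order the coordinates as $z,y_1,\dots,y_{d'}$, followed by the rest.

Let $\nu_j$ be the target law of $(z,y_1,\dots,y_{j-1})$. It depends only on $\beta_1,\dots,\beta_{j-1}$. Extend $\nu_j$ by one coordinate $y_j$ in two ways. The law $\widehat F_j$ uses the conditional density of $y_j$ under $\widehat f$. The law $F_{j,\beta}$ uses $\mathcal N(\beta^\top z,1)$. Let ${\rm H}^2(F,F')=\int(\sqrt{dF}-\sqrt{dF'})^2$. The chain rule and ${\rm KL}\ge{\rm H}^2$ give
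$${\rm KL}\big(\mathcal N(0,\Sigma_0)\,\|\,\widehat f\,\big)\ge\sum_j{\rm H}^2(F_{j,\beta_j},\widehat F_j).$$

Let $\widehat\beta_j$ minimize ${\rm H}(F_{j,\beta},\widehat F_j)$ over the finite prior support of $\beta_j$. Let $\widehat\xi_{jl}$ indicate whether its $l$-th block is nonzero. These indicators depend only on the data and on $\beta_1,\dots,\beta_{j-1}$, so Lemma 10 applies to them.

Let $V_j$ be the variance of $(\widehat\beta_j-\beta_j)^\top z$ for a fresh target draw $z$. By the triangle inequality,
$${\rm H}^2(F_{j,\beta_j},\widehat F_j)\ge\tfrac14{\rm H}^2(F_{j,\beta_j},F_{j,\widehat\beta_j})=\tfrac12\big\{1-(1+V_j/4)^{-1/2}\big\}\gtrsim\min\{V_j,1\}.$$
The trees are independent and $\Theta_0^{-1}\succeq\eta\mathbf 1\mathbf 1^\top$. Hence
$$V_j\ge\eta\mu^2\sum_l\mathbf 1\{\widehat\xi_{jl}\ne\xi_{jl}\},$$
and the right side is at most $1$ by (12). We conclude that
$${\rm KL}\big(\mathcal N(0,\Sigma_0)\,\|\,\widehat f\,\big)\gtrsim\mu^2\sum_{j,l}\mathbf 1\{\widehat\xi_{jl}\ne\xi_{jl}\}.$$

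Average this inequality over the data and over the part of the prior that lies in $\mathcal G$. Lemmas 9 and 10 give
$$\sup_{\mathcal G}\mathbb E\,{\rm KL}\gtrsim\mu^2d'r\Big(\frac p8-\frac p{16}\Big)\asymp sm\rho^2\gtrsim\frac{\chi s}N\log\big(1+\min\{\chi,q\}\big).$$
The last step uses $m\asymp\chi$ and $1/p\ge16q$. Throughout the construction the sources coincide, and they differ from the target by the same fixed diagonal matrix. ∎
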